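# Agnostic distillation at logit rank $d$ with $T^{3d/2+O(1)}$ tokens, and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mausberg showed that binary length-$T$ distributions with logit rank $d$ and logits bounded by $T$ can be learned from sampled next bits with $\tilde O_d(T^{6d+15})$ tokens, at fixed accuracy and confidence. We reduce this to $\tilde O_d(T^{3d/2+15})$ and remove the assumption on the teacher. For every binary teacher, our learner returns a standalone student whose total-variation error exceeds that of the best such rank-$d$ model by at most $\varepsilon$. It runs in polynomial time at fixed $d$ and submits only prefixes that the teacher has itself produced.

For this guarantee the exponent is optimal up to an additive constant among polynomial-time learners, assuming pseudorandom functions in $\mathsf{NC}^1$. For fixed $d\ge10$, such learners need $T^{3(d-9)/2}$ replies, and as many bits of student description, even for teachers at negligible distance from the class. The lower bound does not cover learners that are promised a teacher exactly in the class.

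**Keywords:** distribution learning, distillation, logit rank, agnostic learning, conditional sampling, pseudorandom functions.

## 1 Introduction

A distillation procedure watches a teacher produce tokens and builds a student that produces similar strings unaided. We consider binary strings of length $T$. The learner submits a prefix and sees one sampled next bit, but never a probability. Error is measured in total variation (TV).

Golowich, Liu, and Shetty (2025) proved that models of low logit rank are learnable when numerical logits can be queried. Mausberg (2026) proved that samples suffice at every fixed rank $d$. That learner smooths the teacher, which raises the rank to about $T^d$, and then pays the sixth power of the new rank. Its guarantee requires an exactly low-rank teacher.

We show that the natural scale of the problem is $T^{3d/2}$. A history is summarized by $d$ logits, each in $[-T,T]$. A continuation of length $T$ resolves a logit to about $T^{-1/2}$. Histories therefore fall into about $T^{3d/2}$ statistically distinguishable cells. Our learner spends a fixed polynomial number of tokens per cell, without knowing the cells. Our hard teachers hide one pseudorandom bit in each of nearly that many cells.

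### 1.1 Results and their scope

Section 2 defines the class $\mathcal C_{T,d}(B)$ of distributions with logit rank at most $d$ and logit magnitude at most $B$. Mausberg's class is the case $B=T$. For an arbitrary teacher $P$, put
$$\mathrm{OPT}=\min_{P^\star\in\mathcal C_{T,d}(B)}\mathrm{TV}(P,P^\star).$$

**Theorem 1 (Agnostic learning at fixed rank).** There is a uniform randomized learner with the following property. For all integers $T\ge2$ and $d,B\ge1$, all $0<\varepsilon,\delta<1/2$, and every binary teacher $P$, it outputs a standalone sampler $Q$ with
$$\Pr\{\mathrm{TV}(P,Q)\le \mathrm{OPT}+\varepsilon\}\ge1-\delta .$$
Put
$$R=T+(B\sqrt T)^d,\qquad \Gamma=\Big(d\log\frac{TBd}{\varepsilon\delta}\Big)^{O(d)}\mathrm{poly}(1/\varepsilon,1/\delta).$$
The learner uses at most $RT^{15}\Gamma$ submitted and returned tokens, and the student has at most $RT^{12}\Gamma$ bits. Training and each generation take at most $R^3\,\mathrm{poly}(T)\,\Gamma$ bit operations. Every bit of every submitted prefix was earlier returned by the teacher in reply to the bits before it.

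Taking $B=T$ and $\mathrm{OPT}=0$ recovers Theorem 1 of Mausberg (2026). At fixed accuracy and confidence, the token bound falls from $\tilde O_d(T^{6d+15})$ to $\tilde O_d(T^{3d/2+15})$. Here $\tilde O_d$ hides constants and logarithmic powers that depend on $d$. The dependence on the other parameters is worse. Up to logarithms, our token bound has a factor $\varepsilon^{-38}\delta^{-1}$ where the earlier one has $\varepsilon^{-5}$. In both results the student need not belong to the class.

**Theorem 2 (Conditional optimality of the exponent).** Assume that strong Boolean pseudorandom functions with fixed-key $\mathsf{NC}^1$ circuits exist. Fix $d\ge10$ and a polynomial-time computable integer $B=B(T)$ with $\log^2T\le B\le T$. Fix a uniform learner whose training and generation times are bounded by a polynomial in $T$, of any degree.

For every sufficiently large $T$ there is a teacher $P$ with $\mathrm{OPT}\le T^{1-\log T}$ on which the following event has probability below $1/2$: the student satisfies $\mathrm{TV}(P,Q)\le1/10$, and either the number of teacher replies or the bit length of the student is at most $(B\sqrt T)^{d-9}$.

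Under this assumption, the token cost and the student size of polynomial-time agnostic distillation are both $(B\sqrt T)^{d}\,T^{\pm O(1)}$ in the stated range of $B$. The constant in the exponent does not depend on $d$. The teachers in Theorem 2 are close to the class but not in it, so the theorem leaves open the best exponent for exact members.

### 1.2 The exponent and robustness questions

Problem 6.2 of Golowich et al. (2025) asks for learning from conditional samples, for both exact and approximate low logit rank. Mausberg (2026) settles exact fixed rank and gives a cryptographic obstruction for growing rank. Section 8 of that paper asks whether the large exponents can be reduced, and leaves robustness to average rank error open.

Theorem 1 addresses both points with one algorithm. Corollary 11 adds a guarantee for teachers that have a separate low-rank approximation at each cut. The error tolerated there does not depend on $d$.

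### 1.3 Relation to earlier algorithms and hardness results

Kakade et al. (2023) and Liu and Moitra (2025) learn distributions of low probability rank from conditional samples. We borrow from Liu and Moitra the device of estimating each conditional once and caching it; compare also Adar (2025). Gopalan, Klivans, and Meka (2012) use sampled prefixes as representatives of states when learning branching programs.

The closest agnostic result is quantum. Bakshi et al. (2025, Theorem 1.5), building on Cramer et al. (2010), learn a matrix product state whose fidelity with an arbitrary state is nearly as good as that of any state of given bond dimension. Cedillo Vayson de Pradenne and Cotler (2026) study the proper version. From Bakshi et al. we take the principle that a learner may discard, at each cut, anything nearly orthogonal to all low-rank competitors. Their cost is polynomial in the bond dimension. A sharp exponent needs a query cost nearly linear in it, and Proposition 5 obtains this for competitors whose rows fall into low-dimensional cells. That proposition is the main new step.

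Its ingredients are standard. They are matching pursuit (Mallat and Zhang, 1993), the energy argument for weak regularity (Frieze and Kannan, 1999), inner-product estimation by sampling (Tang, 2019), and telescoping of one-step residuals (Jiang et al., 2017). Our outer loop minimizes an $L^1$ loss using approximated subgradients, as Gopalan, Kalai, and Klivans (2008) do for decision trees. It uses the regret bound of Zinkevich (2003).

The lower bound follows Mausberg in running a program of Barrington (1989) on repeated copies of the input. That construction draws on Angluin and Kharitonov (1991) and Kearns et al. (1994). We add a way to store nearly $B\sqrt T$ values in one coordinate and read them back with linear updates.

## 2 Model and preliminary facts

A *teacher* specifies a next-bit law $P(\cdot\mid h)$ for every binary string $h$ with $|h|<T$. We write $P$ also for the resulting law on $\{0,1\}^T$, and $P(h)$ for the mass of a prefix. A query submits $h$, returns an independent bit from $P(\cdot\mid h)$, and costs $|h|+1$ tokens. A *student* is a finite program that uses fair coins and makes no queries. Logarithms are natural unless a base is shown. We take $\varepsilon,\delta$ to be powers of two, which affects only constants.

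For fully supported $P$, the centered logits and the cut matrices are
$$\ell_P(h)=\frac12\log\frac{P(1\mid h)}{P(0\mid h)},\qquad H_t(P)=\big(\ell_P(hf)\big)_{|h|=t,\ |f|<T-t}.$$
The class $\mathcal C_{T,d}(B)$ consists of those $P$ with $|\ell_P|\le B$ and $\operatorname{rank}H_t(P)\le d$ for all $0\le t<T$. It is compact, so $\mathrm{OPT}$ is attained.

**Lemma 3 (A frozen teacher).** For each prefix $h$, let $\hat P(\cdot\mid h)$ be the empirical law of $m$ independent replies at $h$. Then
$$\Pr\{\mathrm{TV}(P,\hat P)>\alpha\}\le T/(2m\alpha^2).$$

*Proof.* The expected $\chi^2$-divergence of $\hat P(\cdot\mid h)$ from $P(\cdot\mid h)$ is at most $1/m$, and $\chi^2$-divergence dominates relative entropy. The mass $\hat P(h)$ is independent of the replies at $h$. The chain rule therefore gives $\mathbb E\,D_{\rm KL}(\hat P\Vert P)\le T/m$. Apply the inequalities of Pinsker and Markov. ∎

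The learner fills in this table only where needed. To evaluate $\hat P$ along a string, it proceeds from left to right and stops at the first bit of empirical probability zero. This costs at most $mT^2$ tokens, and it submits only prefixes produced by the teacher.

We next fix a representation for exponentially long vectors. For a length $L$, let $V_t=\mathbb R^{\{0,1\}^{L-t}}$ with the Euclidean norm. Define isometries $E_b:V_{t+1}\to V_t$ by
$$(E_bg)(cf)=\mathbf 1\{c=b\}\,g(f),\qquad\text{so that}\qquad (E_b^\top g)(f)=g(bf).$$
For $\Phi\in V_0$, write $\Phi_h\in V_{|h|}$ for the row $f\mapsto\Phi(hf)$.

A *vector program* is a list of vectors beginning with $1\in V_L$. Each later entry is $E_bg$, $E_b^\top g$, or $cg+c'g'$, where $g,g'$ are earlier entries and $c,c'$ are dyadic. Its depth is the length of the longest chain of dependencies.

**Lemma 4 (Computing with vector programs).** Consider a program with $\sigma$ entries, depth $\Delta$, and $\pi$-bit coefficients. Up to factors $\mathrm{poly}(L,\Delta,\pi,\log\sigma)$, the following exact computations are possible.

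1. All inner products between entries at the same cut can be maintained, as the list grows, in total time $\sigma^3$.
2. After that, time $\sigma^2$ suffices to evaluate all entries of one cut at a given string, or to compute $\|g_h\|^2$ for a given entry $g\in V_0$ and prefix $h$.

The proof is in Appendix A. By part 2, we can sample from the law $g(z)^2/\|g\|^2$ one bit at a time.

Finally, let $\operatorname{sh}(x)$ be the result of halving $x$ until its norm is at most two. If $\|x\|>2$ and $\|y\|\le1$, then $\|x-y\|^2-\|x/2-y\|^2=\frac34\|x\|^2-\langle x,y\rangle\ge0$. Hence
$$\|\operatorname{sh}(x)-y\|\le\|x-y\|\qquad\text{whenever }\|y\|\le1. \tag{1}$$

## 3 Approximating a vector at linear cost in the number of cells

Say that $\Phi\in V_0$ has *local rank* $(N,D,\zeta)$ at cut $t$ if $\{0,1\}^t$ can be partitioned into at most $N$ cells $C$, each with a subspace $W_C\subseteq V_t$ of dimension at most $D$, such that
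$$\sum_C\sum_{h\in C}\operatorname{dist}(\Phi_h,W_C)^2\le\zeta^2 .$$
The partitions at different cuts may be unrelated.

Let $M$ be a probability law on $\{0,1\}^L$, and let $G\in V_0$ satisfy $G(z)^2\le M(z)$ for all $z$. A *visit* to $z$ reveals $G(z)$, together with the masses $M(h0)$ and $M(h1)$ for all proper prefixes $h$ of $z$. The string may be chosen bit by bit, so one visit can draw a sample from $M(\cdot\mid h)$.

**Proposition 5 (Approximation against local rank).** Let $0<\eta<1$, and put
$$K=\lceil D(24L/\eta)^4\rceil,\qquad n=\lceil N(16L/\eta)^2\rceil .$$
Let a program for $v\in V_0$ be given, with $\|v\|\le2$. Algorithm 1 extends it to a program for a random $a\in V_0$ with $\|a\|\le2$ such that
$$|\langle G-\mathbb Ea,v\rangle|\le\eta,\qquad|\langle G-\mathbb Ea,\Phi\rangle|\le\eta .$$
The second bound holds for every $\Phi$ with $\|\Phi\|\le1$ that has local rank $(N,D,\eta/(16L))$ at all cuts $t<L$.

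The algorithm makes $O(K^2Ln\log(Kn))$ visits. It adds $O(K^2Ln)$ entries and $O(K^2)$ depth to the program, with $O(\log K)$-bit coefficients.

No structure is assumed for $G$. The cost is nearly linear in $N$ because one small batch of samples compares a row of $G$ with all stored vectors at once.

### 3.1 Rows and sparse fits

Throughout this section, sums over histories omit those of zero mass. Put $\psi_h=G_h/\sqrt{M(h)}$. Then $\psi_\varnothing=G$, $\|\psi_h\|\le1$, and
$$\psi_h=\sum_b\sqrt{M(b\mid h)}\,E_b\psi_{hb}\qquad(|h|<L). \tag{2}$$
For $f\sim M(\cdot\mid h)$ and a fixed vector $g$, the variable $\psi_h(f)g(f)/M(f\mid h)$ has mean $\langle\psi_h,g\rangle$. Its second moment is at most $\|g\|^2$, because $\psi_h(f)^2\le M(f\mid h)$.

The algorithm builds dictionaries $\mathcal G_t^k\subset V_t$ for $0\le t\le L$ and $1\le k\le K$. Each has at most $8n$ vectors, all of norm at most two. Let $\beta$ be the largest power of two with $29\beta^2\le1/K$.

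Given the dictionaries of rounds $1,\dots,k$, the routine $\mathrm{Fit}_k(h)$ works as follows, with $t=|h|$.

1. Draw one fresh batch from $M(\cdot\mid h)$. For each $g\in\mathcal G_t^1\cup\dots\cup\mathcal G_t^k$, let $\theta_g$ be the median-of-means estimate of $\langle\psi_h,g\rangle$, clipped to $[-2,2]$.
2. Start from $a^0=0$. For $i=1,\dots,k$, let $c_g$ be $\theta_g-\langle a^{i-1},g\rangle$ rounded down to a multiple of $\beta$. Choose $g\in\mathcal G_t^i$ with the largest $|c_g|$, and set $a^i=\operatorname{sh}(a^{i-1}+c_g\,g/4)$.
3. Return $a^k$.

The batch has size $O(K\log(Kn))$, the same for every $k$. This suffices for all of the at most $8nK$ estimates to have error at most $\beta$, except with probability $\beta^2$. Put $\xi=\beta+\max_g|\theta_g-\langle\psi_h,g\rangle|$. Always $\xi\le5$, so
$$\mathbb E\xi^2\le4\beta^2+25\beta^2\le1/K. \tag{3}$$

With the dictionaries held fixed, let $\bar a_k(h)$ be the mean of $\mathrm{Fit}_{k-1}(h)$ over its batch. It depends only on rounds before $k$. Define
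$$r_k(h)=\psi_h-\bar a_k(h),\qquad\gamma_k(h)=\max_{g\in\mathcal G^k_{|h|}}|\langle r_k(h),g\rangle| .$$

**Lemma 6 (Bounded total progress).** For all dictionaries and every $h$ of positive mass, $\sum_{k=1}^K\gamma_k(h)^2\le18$.

*Proof.* Run $\mathrm{Fit}_K(h)$. Its iterate $a^{k-1}$ has the law of $\mathrm{Fit}_{k-1}(h)$. Let $\tilde\gamma_k$ be the largest value of $|\langle\psi_h-a^{k-1},g\rangle|$ over $g\in\mathcal G^k_{|h|}$.

For the vector $g$ chosen at step $k$, put $\rho=\langle\psi_h-a^{k-1},g\rangle$ and $c=c_g$. Then $|c-\rho|\le\xi$ and $\tilde\gamma_k\le|\rho|+2\xi$. By (1) and $\|g\|\le2$, the step decreases the squared distance to $\psi_h$ by at least
$$\frac{c\rho}2-\frac{c^2}4=\frac{\rho^2-(c-\rho)^2}{4}\ge\frac{\tilde\gamma_k^2}8-\frac{5\xi^2}4 .$$
The initial squared distance is at most one. Hence $\sum_k\tilde\gamma_k^2\le8+10K\xi^2$. Take expectations and use (3). Jensen's inequality gives $\gamma_k(h)^2\le\mathbb E\tilde\gamma_k^2$. ∎

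### 3.2 Algorithm and residual bound

**Algorithm 1** Approximation by sampled landmarks

1. For $k=1,\dots,K$, build the dictionaries of round $k$ by steps 2–4.
2. Put $v$ in $\mathcal G_0^k$ and the scalar $1$ in $\mathcal G_L^k$.
3. For each $t<L$, draw $n$ independent prefixes $h'$ of length $t$ from $M$. Call them landmarks. For each, compute $a=\mathrm{Fit}_{k-1}(h')$ and $a_b=\mathrm{Fit}_{k-1}(h'b)$ for $b=0,1$. Use $a_b=0$ if $M(h'b)=0$.
4. For each landmark, put $a,E_0a_0,E_1a_1$ in $\mathcal G_t^k$, and put $E_0^\top a,E_1^\top a,a_0,a_1$ in $\mathcal G_{t+1}^k$.
5. Choose $k$ uniformly from $\{1,\dots,K\}$ and return $\mathrm{Fit}_{k-1}(\varnothing)$.

*Proof of Proposition 5.* There are at most $3KLn+1$ fits. Each uses one batch and adds $O(K)$ entries. This gives the resource bounds.

In the rest of the proof, an expectation without a subscript is over the dictionaries and the uniform index $k$. We have $G-\mathbb Ea=\mathbb E\,r_k(\varnothing)$. Since $v\in\mathcal G_0^k$, Lemma 6 gives
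$$|\langle G-\mathbb Ea,v\rangle|\le\sqrt{18/K}\le\eta/4 .$$

*Telescoping.* For $|h|<L$, define the one-step residual
$$e_k(h)=r_k(h)-\sum_b\sqrt{M(b\mid h)}\,E_br_k(hb)=\sum_b\sqrt{M(b\mid h)}\,E_b\bar a_k(hb)-\bar a_k(h).$$
The two expressions agree by (2). The second shows that $\|e_k(h)\|\le4$. The first gives
$$\langle r_k(\varnothing),\Phi\rangle=\sum_{t<L}\sum_{|h|=t}\sqrt{M(h)}\,\langle e_k(h),\Phi_h\rangle+\sum_{|z|=L}\sqrt{M(z)}\,r_k(z)\Phi(z). \tag{4}$$
Since $1\in\mathcal G_L^k$, we have $|r_k(z)|\le\gamma_k(z)$. By Cauchy–Schwarz and Lemma 6, the last sum has expected magnitude at most $\sqrt{18/K}\le\eta/4$.

*Correlation with a landmark.* Fix a cut $t<L$. A landmark $h'$ of round $k$ at this cut has a sampled residual
$$\tilde e=\sum_b\sqrt{M(b\mid h')}\,E_ba_b-a .$$
Given $h'$ and the earlier rounds, its mean is $e_k(h')$.

Let $g$ be one of $a,E_0a_0,E_1a_1$. Step 4 ensures that $g\in\mathcal G_t^k$ and $E_b^\top g\in\mathcal G_{t+1}^k\cup\{0\}$. Thus every $h$ of length $t$ satisfies
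$$|\langle e_k(h),g\rangle|\le\gamma_k(h)+\sum_b\sqrt{M(b\mid h)}\,\gamma_k(hb).$$
The three coefficients in $\tilde e$ have total magnitude at most $1+\sqrt2$. Therefore
$$\langle e_k(h),\tilde e\rangle^2\le Y_k(h):=18\Big(\gamma_k(h)^2+\sum_bM(b\mid h)\,\gamma_k(hb)^2\Big). \tag{5}$$
By Lemma 6, $\sum_kY_k(h)\le648$.

*Heavy cells.* Take the cells of $\Phi$ at cut $t$, and let $\Pi_C$ be the orthogonal projection onto $W_C$. Suppose that $M(C)\ge1/n$. Let $M_C$ be the law of the length-$t$ prefix conditioned on $C$, and put
$$\Sigma_{k,C}=\mathbb E_{h\sim M_C}\,e_k(h)e_k(h)^\top .$$

Fix $k$ and condition on the earlier rounds. With probability at least $1-1/e>1/2$, some landmark of round $k$ falls in $C$. Given this event, the first such landmark has law $M_C$. Apply (5) to it and use Jensen's inequality. This shows that the conditional expectation of $\mathbb E_{h\sim M_C}Y_k(h)$ is at least
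$$\tfrac12\,\mathbb E_{h,h'\sim M_C}\langle e_k(h),e_k(h')\rangle^2=\tfrac12\|\Sigma_{k,C}\|_F^2 .$$
Hence $\mathbb E\|\Sigma_{k,C}\|_F^2\le1296/K$. Since $\|\Pi_C\|_F\le\sqrt D$,
$$\mathbb E\,\mathbb E_{h\sim M_C}\|\Pi_Ce_k(h)\|^2=\mathbb E\operatorname{tr}(\Pi_C\Sigma_{k,C})\le36\sqrt{D/K}.$$

*Summation.* The remaining cells have total mass at most $N/n$, and $\|e_k(h)\|^2\le16$ on them. Split each $\Phi_h$ into its projection onto $W_C$ and the remainder. Two applications of Cauchy–Schwarz give
$$\mathbb E\Big|\sum_{|h|=t}\sqrt{M(h)}\,\langle e_k(h),\Phi_h\rangle\Big|\le\Big(36\sqrt{D/K}+\frac{16N}n\Big)^{1/2}+4\cdot\frac{\eta}{16L}\le\frac{3\eta}{4L}.$$
Summing over the $L$ cuts in (4) finishes the proof. ∎

## 4 Fixed logit rank gives small local rank

Proposition 5 is Euclidean, while TV is an $L^1$ distance. We connect them by splitting each probability among geometrically spaced levels. The split is monotone, so it preserves TV exactly. It is also analytic, so it keeps the local dimension small.

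### 4.1 Splitting probabilities into levels

Let $J$ be the least power of two with $J\ge T$, and put $u_j=4^{-j}$. Define $A_0(x)=x$, $A_J(x)=0$, and $A_j(x)=u_jx/(x+u_j)$ for $0<j<J$. For $0\le j<J$, set $F_j=A_j-A_{j+1}$. Explicitly,
$$F_0(x)=\frac{x^2}{x+u_1},\qquad F_j(x)=\frac{\frac34u_j\,x^2}{(x+u_j)(x+u_{j+1})},\qquad F_{J-1}(x)=\frac{u_{J-1}\,x}{x+u_{J-1}},$$
where the middle formula is for $0<j<J-1$.

Put $L=T+\log_2J\le2T$, and read a string of length $L$ as a pair $(z,j)$. Give this pair the measure $\mu(z,j)=u_j$. The *lift* of a distribution $P$ is the function
$$p(z,j)=F_j(P(z))/u_j .$$

We identify a function $w$ with the vector in $V_0$ whose entries are $2^{-j}w(z,j)$. Norms, rows, and programs refer to this vector. Pointwise expressions refer to the function. Thus $\langle w,w'\rangle=\int ww'\,d\mu$.

**Lemma 7 (Properties of the lift).** Let $p,p'$ be the lifts of $P,P'$.

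1. $0\le p\le1$ and $\sum_ju_jp(z,j)=P(z)$. Hence $\sum_ju_jp(z,j)^2\le P(z)$ and $\|p\|\le1$.
2. $\int(p-p')_+\,d\mu=\mathrm{TV}(P,P')$.
3. $\int\min\{p,\tau\}\,d\mu\le7\sqrt\tau$ for $0<\tau\le1$.
4. For $x>0$, the map $w\mapsto F_j(xe^w)$ is holomorphic near the disc $|w|\le1$, and has modulus at most $300F_j(x)$ on it.

*Proof.* On $[0,1]$, each $F_j$ is nondecreasing with values in $[0,u_j]$, and $\sum_jF_j(x)=x$. This proves parts 1 and 2.

For $j<J-1$ we have $F_j(x)\le x-A_{j+1}(x)\le4x^2/u_j$. Split the sum of $\min\{\tau u_j,4x^2/u_j\}$ at $u_j=2x/\sqrt\tau$. Each part is bounded by a geometric series with sum at most $\frac83x\sqrt\tau$. Summing over $z$, with $x=P(z)$, gives $\frac{16}3\sqrt\tau$. The last level adds at most $2^Tu_{J-1}\tau\le\tau$. This proves part 3.

For $|w|\le1$ and $u>0$,
$$\operatorname{Re}(xe^w+u)\ge xe^{-1}\cos1+u\ge(x+u)/6 .$$
Each $F_j$ has at most two such factors in its denominator and at most two factors of $x$ in its numerator. Part 4 follows from $36e^2<300$. ∎

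### 4.2 Counting the cells

For $0<\zeta<1$, set
$$\lambda=\Big\lceil\log_2\frac{8d}{\zeta^2}\Big\rceil,\qquad\rho=\lceil\sqrt{2T\lambda}\,\rceil,\qquad\nu=\lambda+18,$$
$$N=1+4(T+\lambda)\big(J+(48Bd\rho)^d\big),\qquad D=\binom{\nu+d+1}{d+1}. \tag{6}$$

**Lemma 8 (Local rank of the lift).** Let $P^\star$ be fully supported. Its lift has local rank $(N,D,\zeta)$ at every cut $T\le t<L$. It has the same local rank at any cut $t<T$ for which $H_t(P^\star)$ has rank at most $d$ and entries in $[-B,B]$.

*Proof.* First let $t<T$. Choose a basis of columns of $H_t(P^\star)$ with maximum volume, as in Mausberg (2026, Lemma 5). Every column has coefficients in $[-1,1]$ in this basis, since otherwise an exchange would increase the volume. After padding with zeros,
$$\ell_{P^\star}(hf)=\langle x_h,a_f\rangle,\qquad x_h\in[-B,B]^d,\quad a_f\in[-1,1]^d .$$
For a complete future $f$ we then have $\log P^\star(f\mid h)=\Lambda_f(x_h)$, where
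$$\Lambda_f(x)=\sum_i\Big[(2f_i-1)\langle x,a_{f_{<i}}\rangle-\log\big(2\cosh\langle x,a_{f_{<i}}\rangle\big)\Big].$$

*Cells.* Put all histories with $P^\star(h)<2^{-T-\lambda}$ in one cell, with the zero subspace. By Lemma 7(1), their total squared error is at most $2^{-\lambda}\le\zeta^2/8$.

Classify each other history by an interval of length $1/4$ containing $\log P^\star(h)$, and by a cube of side $1/(24d\rho)$ containing $x_h$. This gives at most $4(T+\lambda)(48Bd\rho)^d$ further cells.

*Typical futures.* Call $f$ typical for a cell $C$ if $\|\nabla\Lambda_f(x_{h_1})\|_\infty\le\rho$ for some $h_1\in C$. We have
$$\nabla\Lambda_f(x_h)=\sum_i\big(2f_i-1-\tanh\langle x_h,a_{f_{<i}}\rangle\big)\,a_{f_{<i}} .$$
For $f\sim P^\star(\cdot\mid h)$, each coordinate is a sum of at most $T$ martingale differences. Each difference lies in a predictable interval of length at most two. By Azuma–Hoeffding, $f$ is atypical for the cell of $h$ with probability at most $2de^{-\rho^2/(2T)}\le\zeta^2/4$.

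We approximate all entries with atypical futures by zero. By Lemma 7(1), this costs squared error at most $\zeta^2/4$.

*Analyticity.* Let $f$ be typical for $C$, with witness $h_1$. On the strip $|\operatorname{Im}u|\le1/2$ we have $\operatorname{Re}\cosh u\ge\cos(1/2)$. So $\log(2\cosh u)$ is holomorphic there, and its second derivative has modulus at most two. For complex $x$ with $\|x-x_{h_1}\|_1\le1/(8\rho)$, Taylor's theorem gives
$$|\Lambda_f(x)-\Lambda_f(x_{h_1})|\le\frac18+\frac T{64\rho^2}\le\frac14 . \tag{7}$$

Fix a center $h_0\in C$, the same for all futures. For $h\in C$ and complex $|y|\le2$, the point $x(y)=x_{h_0}+y(x_h-x_{h_0})$ lies within $3/(24\rho)$ of $x_{h_1}$ in the $\ell_1$ norm. By (7), the function
$$w(y)=y\log\frac{P^\star(h)}{P^\star(h_0)}+\Lambda_f(x(y))-\Lambda_f(x_{h_0})$$
has modulus at most one. Also $P^\star(hf)=P^\star(h_0f)e^{w(1)}$.

Apply Cauchy's estimate on $|y|\le2$ to $F_j(P^\star(h_0f)e^{w(y)})$, using Lemma 7(4). Its Taylor polynomial of degree $\nu$ has error at $y=1$ at most
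$$300\cdot2^{-\nu}F_j(P^\star(h_0f))\le300^2\cdot2^{-\nu}F_j(P^\star(hf))\le\frac\zeta2\,F_j(P^\star(hf)).$$
This is a relative error of at most $\zeta/2$ in each entry. Its total squared contribution is at most $\zeta^2/4$.

The Taylor approximation is a polynomial of degree at most $\nu$ in the $d+1$ variables $(x_h,\log P^\star(h))$. Its coefficients depend only on $C,f,j$. The approximating rows of $C$ therefore lie in one space of dimension at most $D$. The three errors sum to less than $\zeta^2$.

For $t\ge T$, a history consists of $z$ and an initial part of the index $j$. Discard rare $z$ as before. Classify the rest by this initial part and by the interval containing $\log P^\star(z)$. There are at most $4(T+\lambda)J$ such cells. The same Taylor argument applies with $\Lambda_f=0$ and with every future typical. ∎

## 5 Agnostic learning by approximate subgradient steps

Let $\alpha=\varepsilon/16$, and put
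$$\tau=\alpha^2,\qquad\kappa=\frac\tau2,\qquad\eta=\frac{\kappa\alpha}2,\qquad\zeta=\frac\eta{32L},\qquad m=\Big\lceil\frac{2T}{\alpha^2\delta}\Big\rceil . \tag{8}$$
Take $N,D$ from (6). Let $S$ be the least power of two that is at least $162\eta^{-2}\log_2(2/\delta)$. In this section $p$ is the lift of the frozen teacher $\hat P$ of Lemma 3.

### 5.1 Two convex losses

Define
$$\mathcal L_1(v)=\int_{\{p>\tau\}}(p-v)_+\,d\mu,\qquad\mathcal L_2(v)=\int(v-p-\tau)_+\,d\mu,\qquad\mathcal L=\max\{\mathcal L_1,\mathcal L_2\}.$$
The first measures missing mass and the second measures excess mass. Controlling each separately avoids a factor of two when the result is normalized.

At a point $v$ with $\|v\|\le2$, we use the following subgradients and probability laws:
$$\partial_1=-\mathbf 1\{p>\max(\tau,v)\},\quad M_1=p\mu;\qquad\partial_2=\mathbf 1\{v>p+\tau\},\quad M_2=v^2\mu/\|v\|^2 .$$
If $v=0$, take $M_2=M_1$. Since $\partial_1^2\le p/\tau$ and $\partial_2^2\le v^2/\tau^2$,
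$$(\kappa\partial_i)^2\mu\le M_i . \tag{9}$$
So Proposition 5 applies to $G=\kappa\partial_i$ and $M=M_i$. One visit requires the evaluation of $\hat P$ along one string, together with computations on the program for $v$.

The integrand of $\mathcal L_i$ is at most $|\partial_i|\,|v-p|$, and $\|v-p\|\le3$. By (9), $\mathcal L_i(v)\le3/\kappa$, and the importance-sampling estimator of $\mathcal L_i(v)$ under $M_i$ has second moment at most $9/\kappa^2$. An average of $36/(\kappa\alpha)^2$ samples thus has mean absolute error at most $\alpha/2$.

### 5.2 Algorithm and accuracy

**Algorithm 2** Agnostic distillation from sampled tokens

1. Set $v_1=0$. Perform steps 2 and 3 for $s=1,\dots,S$.
2. Estimate both losses at $v_s$ as above. Let $i$ index the larger estimate.
3. Run Algorithm 1 on $(\kappa\partial_i,M_i,v_s)$, obtaining $a_s$. Set $v_{s+1}=\operatorname{sh}(v_s-\eta a_s)$.
4. Store the program for $\bar v=S^{-1}\sum_{s\le S}v_s$.

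The student draws $(z,j)$ from $\bar v^2\mu/\|\bar v\|^2$. It accepts and outputs $z$ with probability $4\tau(\bar v-\tau)_+/\bar v^2$, evaluated at $(z,j)$. This number is at most one because $(\bar v-2\tau)^2\ge0$. If $\bar v=0$, or if $\alpha^{-4}$ trials all fail, the student outputs fair bits.

**Proposition 9 (Competing with a lift of small local rank).** Fix a distribution $P^\star$ whose lift $p^\star$ has local rank $(N,D,2\zeta)$ at all cuts $t<L$. With probability at least $1-\delta$, Algorithm 2 returns a student with $\mathrm{TV}(P,Q)\le\mathrm{TV}(P,P^\star)+\varepsilon$.

*Proof.* We may assume that $\mathrm{TV}(P,P^\star)+\varepsilon<1$. By Lemma 3, $\mathrm{TV}(P,\hat P)\le\alpha$ except with probability $\delta/4$. Condition on an entire table $\hat P$ with this property. The learner's own coins are independent of the table.

Put $\theta=\mathrm{TV}(\hat P,P^\star)$. Lemma 7(2) gives $\mathcal L(p^\star)\le\theta$.

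*One step.* Given the past, the index $i$ chosen at step $s$ satisfies $\mathbb E[\mathcal L(v_s)-\mathcal L_i(v_s)]\le\alpha$. Given also $i$, convexity and Proposition 5 yield
$$\kappa(\mathcal L_i(v_s)-\theta)\le\langle\kappa\partial_i,v_s-p^\star\rangle\le\langle\mathbb Ea_s,v_s-p^\star\rangle+2\eta .$$
Therefore
$$X_s=\kappa(\mathcal L(v_s)-\theta)-\langle a_s,v_s-p^\star\rangle$$
has conditional mean at most $\kappa\alpha+2\eta=4\eta$. Also $|X_s|\le9$. By Azuma–Hoeffding, the average of the $X_s$ is at most $5\eta$, except with probability $e^{-S\eta^2/162}\le\delta/2$.

*Regret.* By (1),
$$\|v_{s+1}-p^\star\|^2\le\|v_s-p^\star\|^2-2\eta\langle a_s,v_s-p^\star\rangle+4\eta^2 .$$
So the average of $\langle a_s,v_s-p^\star\rangle$ is at most $1/(2\eta S)+2\eta\le3\eta$. Convexity now gives
$$\mathcal L(\bar v)\le\theta+8\eta/\kappa=\theta+4\alpha .$$

*Normalization.* Put $q=(\bar v-\tau)_+$, $\tilde Q(z)=\sum_ju_jq(z,j)$, and $Z=\sum_z\tilde Q(z)$. Pointwise,
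$$(q-p)_+=(\bar v-p-\tau)_+,\qquad(p-q)_+\le\mathbf 1\{p>\tau\}(p-\bar v)_++\min\{p,\tau\}.$$
By Lemma 7(1) and 7(3), both $\sum_z(\tilde Q-\hat P)_+$ and $\sum_z(\hat P-\tilde Q)_+$ are at most $\theta+11\alpha$. In particular,
$$Z\ge1-\theta-11\alpha\ge\varepsilon-12\alpha=4\alpha .$$
If $Z\ge1$, dividing $\tilde Q$ by $Z$ cannot increase the first sum. If $Z\le1$, it cannot increase the second. After the division, both sums equal the TV distance. Hence $\mathrm{TV}(\hat P,\tilde Q/Z)\le\theta+11\alpha$, and
$$\mathrm{TV}(P,\tilde Q/Z)\le\mathrm{TV}(P,P^\star)+13\alpha .$$

*Sampling.* An accepted string has law $\tilde Q/Z$. Each trial accepts with probability $4\tau Z/\|\bar v\|^2\ge4\alpha^3$, so all trials fail with probability at most $\alpha$. Replacing exact random choices by fair coins adds at most $\alpha$ to the student's error and $\delta/4$ to the failure probability; see Appendix A. The total excess error is at most $15\alpha<\varepsilon$. ∎

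### 5.3 The token count

*Proof of Theorem 1.* Apply Proposition 9 to a minimizer $P^\star\in\mathcal C_{T,d}(B)$. Lemma 8 verifies its hypothesis.

From (6) and (8), $N\le RT\Gamma$ and $D\le\Gamma$, where the constants in $\Gamma$ may change between occurrences. Since $L\le2T$, Proposition 5 has $K=O(DT^4\eta^{-4})$ and $n=O(NT^2\eta^{-2})$. The final program therefore has
$$\sigma=O(SK^2Ln)=O(SND^2T^{11}\eta^{-10})\le RT^{12}\Gamma$$
entries. Each is described by $O(\log\sigma)$ bits.

There are $O(\sigma\log\sigma)$ visits, including those used to estimate losses. Each costs at most $mT^2=O(T^3\alpha^{-2}\delta^{-1})$ tokens. The total is at most $RT^{15}\Gamma$.

The teacher is used only to evaluate $\hat P$, so all submitted prefixes have the stated form. Appendix A bounds the bit operations. ∎

## 6 A matching computational obstruction

We now prove Theorem 2. Apart from $T,d,B$, the parameter names in this section are local to it.

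### 6.1 The cryptographic premise and the parameters

The assumption provides an efficiently keyed family of functions $\{0,1\}^n\to\{0,1\}$. No uniform polynomial-time algorithm with adaptive membership queries distinguishes it from a random function with nonnegligible advantage. Each function in the family has a bounded-fan-in circuit of depth $O(\log n)$, with a constant independent of the key. This is the assumption used by Mausberg (2026). It follows from the decisional Diffie–Hellman assumption of Naor and Reingold (2004).

By Barrington (1989), there is an integer $c$ such that, for large $n$, each of these functions has a permutation program with $n^c$ instructions. An instruction reads one input bit and applies one of two permutations of five points. The product is the identity on inputs with value zero and a five-cycle on inputs with value one. Let the permutations act on $w\in\mathbb R^5$, starting from the first unit vector. The value of the function is then $1-w_1$ at the end.

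Put $k=d-8$ and $n=\lfloor T^{1/(2d(c+2))}\rfloor$. Let $1/\Delta$ be the largest power of two not exceeding $T^{1/2-1/(4d)}$. Let $a$ be the largest integer with $2^{a+1}\Delta\le B$. Set
$$m=n/\Delta^2,\qquad g=1+\log_2(1/\Delta),\qquad U=2^{ka}.$$
Since $2^a>BT^{1/2-1/(4d)}/8$, for large $T$ we have
$$10(B\sqrt T)^{d-9}\le U\le(B\sqrt T)^{d-8}. \tag{10}$$

Also $ka\le n$. Let $\chi$ be the keyed function with all but its first $ka$ inputs fixed to zero. An instruction that reads a fixed input may instead read the first input and ignore it. Index the remaining inputs as $x_{i,r}$, with $1\le i\le k$ and $0\le r<a$.

### 6.2 Reading many digits from one coordinate

We define a distribution $P^\star$ with state
$$(X_1,\dots,X_k,\ y,y',y'',\ w)\in\mathbb R^{k+8}=\mathbb R^d .$$
Initially $w$ is the first unit vector and the other coordinates vanish.

The first $ka$ tokens are the input $x$, emitted with logit zero. The token $x_{i,r}$ adds $\Delta2^r(2x_{i,r}-1)$ to $X_i$.

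Next comes one *sweep* for each instruction. A sweep treats $i=1,\dots,k$ in turn. It sets $y\leftarrow X_i$ and then does the following for $r=a-1,\dots,0$.

1. Set $y'\leftarrow y$.
2. Perform $g$ amplification stages. A stage sets $y''\leftarrow0$ and emits $m$ tokens with logit $y'$. Each emitted token $b$ adds $(2b-1)B/m$ to $y''$. The stage ends with $y'\leftarrow y''$.
3. Emit one decision token $b$ with logit $y'$, and set $y\leftarrow y-\Delta2^r(2b-1)$. If the instruction of this sweep reads $x_{i,r}$, apply its permutation for the value $b$ to $w$.

After the last sweep, emit a label with logit $B(1-2w_1)$. Fill the remaining positions with logit zero. Before this padding, the length is
$$O(n^{c+1}T^{1-1/(2d)}\log^2T)=O(T\log^2T/n),$$
which is below $T$ for large $T$.

The teacher $P_\chi$ has the same conditionals as $P^\star$ except at the label. There it outputs $\chi(x)$, whatever the intervening tokens were.

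**Lemma 10.** For large $T$, $P^\star\in\mathcal C_{T,d}(B)$ and $\mathrm{TV}(P_\chi,P^\star)\le T^{1-\log T}$.

*Proof.* The coordinates of $w$ always sum to one, so constants are linear functions of the state. For a fixed position and token, the state update is therefore linear. Each logit is also linear in the state. Thus every column of a cut matrix is a linear function of the same $d$ coordinates, and the rank is at most $d$.

On every string, $|y|<2^{a+1}\Delta\le B$ and $|y''|\le B$. All logits therefore lie in $[-B,B]$.

Suppose that the earlier decisions for coordinate $i$ in the current sweep were correct. Then
$$y=\Delta\sum_{r'\le r}2^{r'}(2x_{i,r'}-1).$$
So $u=(2x_{i,r}-1)y'$ is at least $\Delta$ after step 1.

During a stage that starts with $u\ge\Delta$, the signed tokens $(2x_{i,r}-1)(2b-1)$ are independent with mean $\tanh u\ge\frac34\min\{u,1\}$. By Hoeffding's inequality, their average falls more than $\Delta/4$ below this mean with probability at most $e^{-n/32}$. Otherwise the stage replaces $u$ by at least $\frac B2\min\{u,1\}$.

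Since $B\ge4$, the first $g-1$ successful stages bring $u$ to at least one. The last brings it to at least $B/2$. The decision token then differs from $x_{i,r}$ with probability at most $e^{-B}$.

If all decisions are correct, the label differs from $\chi(x)$ with probability at most $e^{-2B}$. There are at most $T$ stages, decisions, and labels in all. For large $T$, each fails with probability at most $e^{-\log^2T}$. A union bound proves the claim. ∎

### 6.3 Simulation and the truth-table test

*Proof of Theorem 2.* Only the label of $P_\chi$ depends on the key. Given membership access to any function $\chi$ on $\{0,1\}^{ka}$, we can thus simulate a reply of $P_\chi$ in polynomial time, with TV error at most $2^{-n}$. Each reply uses at most one membership query.

On security parameter $n$, the distinguisher tries each of the polynomially many lengths $T$ that give this $n$. It runs the learner against the simulation and then runs the student $U^2$ times. The assumed polynomial time bounds are imposed as caps. Let $\hat\chi(x)$ be the majority label among well-formed outputs with input $x$, with ties resolved to zero. The distinguisher now queries the whole table of $\chi$. It accepts if, for some $T$, both conditions below hold.

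- The number of replies, or the length of the student, is at most $U/10$.
- The tables $\hat\chi$ and $\chi$ agree on at least $3U/4$ inputs.

By (10), this takes time polynomial in $n$.

Suppose that the theorem fails for infinitely many $T$. By Lemma 10, for each large such $T$ and every key, the event in the theorem has probability at least $1/2$. On that event the first condition holds, by (10).

Under $P_\chi$, the pair (input, label) is uniform on the graph of $\chi$. This pair has $2U$ possible values. With probability $1-o(1)$, its empirical law over the $U^2$ runs is within TV $1/40$ of its law under $Q$. On the event in the theorem, it is then within $\ell_1$ distance $1/4$ of the uniform law on the graph. Each $x$ with $\hat\chi(x)\ne\chi(x)$ contributes at least $1/U$ to this distance. So the second condition holds, and the distinguisher accepts with probability at least $1/2-o(1)$.

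Now let $\chi$ be uniformly random, and fix $T$. If at most $U/10$ replies were used, condition on the training transcript and all coins. The unqueried values of $\chi$ are independent fair bits, so the expected number of agreements is at most $0.55U$. It reaches $3U/4$ with probability at most $e^{-0.08U}$.

For short students, fix the coins used to run the student. They are independent of $\chi$. Descriptions of at most $U/10$ bits then yield fewer than $2^{U/10+1}$ tables. Each table reaches $3U/4$ agreements with probability at most $e^{-U/8}$.

A union bound over these tables and the lengths $T$ shows that a random function is accepted with probability $o(1)$. The advantage is at least $1/2-o(1)$ for infinitely many $n$, contrary to the assumption. ∎

## 7 Consequences and remaining questions

Local rank is a separate condition at each cut. The learner can therefore exploit low-rank approximations that do not come from a single model.

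**Corollary 11 (Average rank error at each cut).** There is an absolute constant $c_0>0$ with the following property. Let $P$ be fully supported. Suppose that for each $t<T$ there is a matrix $\tilde H_t$, indexed like $H_t(P)$, of rank at most $d$ and with entries in $[-B,B]$, such that
$$\mathbb E_{z\sim P}\sum_{i=t}^{T-1}\big(\ell_P(z_{1:i})-\tilde H_t(z_{1:t},z_{t+1:i})\big)^2\le c_0\,\varepsilon^{12}/T^4 .$$
Then Algorithm 2 attains $\mathrm{TV}(P,Q)\le\varepsilon$ with probability at least $1-\delta$, at the costs in Theorem 1.

*Proof.* By (8), $\zeta=\Theta(\varepsilon^3/T)$. Choose $c_0$ so that the right side is at most $\zeta^4$. Let $P^{(t)}$ follow $P$ for $t$ steps and use the logits $\tilde H_t$ afterward.

Next-bit laws with centered logits $u,u'$ have relative entropy at most $(u-u')^2/2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(P,P^{(t)})\le\zeta^2/2$. Lifts take values in $[0,1]$. By Lemma 7(2), the lifts of $P$ and $P^{(t)}$ are therefore at distance at most $\zeta$.

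Apply Lemma 8 to $P^{(t)}$ at each cut $t<T$, and to $P$ at the later cuts. It follows that the lift of $P$ has local rank $(N,D,2\zeta)$ at every cut. Use Proposition 9 with $P^\star=P$. ∎

This hypothesis averages over the teacher's own strings. It differs from the condition of Golowich et al. (2025), which draws the history and the future independently.

The restriction to efficient learners in Theorem 2 is necessary. Mausberg (2026, Theorem 23) learns the class from $\tilde O(T^2d^2/\varepsilon^2)$ complete samples by exhaustive search. So few samples cannot distinguish a class member from a teacher at negligible distance.

Three questions remain. First, a learner promised an exact class member may draw information from prefixes the teacher would never produce, and might achieve a coefficient below $3/2$. Second, our running-time exponent is $9d/2+O(1)$, while the conditional lower bound is $3d/2-O(1)$. Third, the additive constants in the token exponent and the dependence on $\varepsilon$ have not been optimized.

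## A Deferred proofs and finite-bit details

*Proof of Lemma 4.* For $t<L$, let $\mathcal B_t$ be the list of entries in $V_t$ that were created by an instruction $E_bg$. Put $\mathcal B_L=\{1\}$. We store each entry of $V_t$ as a linear combination of $\mathcal B_t$. This list need not be linearly independent.

Coordinates are immediate for an entry $E_bg$ and for a linear combination. For a restriction, use
$$E_b^\top\sum_ic_iE_{b_i}g_i=\sum_{i:\,b_i=b}c_ig_i$$
and substitute the stored coordinates of the $g_i$. This takes $O(\sigma^2)$ arithmetic operations.

The identity $\langle E_bg,E_{b'}g'\rangle=\mathbf 1\{b=b'\}\langle g,g'\rangle$ supplies the Gram matrix of $\mathcal B_t$ from earlier inner products. The inner products of a new entry with all entries at its cut then take $O(\sigma^2)$ operations. This proves the operation count in part 1.

To evaluate entries at a string, work backward from cut $L$. The values at cut $t+1$ give the values of $\mathcal B_t$, and one matrix–vector product gives all values at cut $t$. To compute $\|g_h\|^2$, apply at most $L$ restrictions and use the Gram matrix. Both tasks take $O(L\sigma^2)$ operations.

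For bit lengths, unfold the definition of an entry into a binary tree of depth at most $\Delta$. The rules above express each coordinate, and each value $g(f)$, as a sum over distinct nodes of this tree. The summand is the product of the coefficients on the path to that node. These numbers are thus dyadic with $O(\Delta\pi)$ bits. An inner product is a sum of at most $2^L$ products of two values, so it has $O(\Delta\pi+L)$ bits. ∎

*Bit costs in Theorem 1.* The final program has depth $O(SK^2)$ and coefficients of $O(\log(SK))$ bits. The values of $\hat P$, its lift, and the subgradients are rational, as are the prefix masses of $M_1$ and $M_2$. Their lengths are $\mathrm{poly}(T,S,K,\log m)$.

In a fit at $h$, each sample equals $\sqrt{M(h)}$ times the rational number $G(hf)g(f)/M(hf)$. Means and medians can be taken before multiplying by the square root. Clipping and rounding then require only sign tests and comparisons of squares of rationals.

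There are $O(\sigma\log\sigma)$ visits. By Lemma 4, training takes
$$\sigma^3\,\mathrm{poly}(T,S,K,m,\log\sigma)\le R^3\,\mathrm{poly}(T)\,\Gamma$$
bit operations. A student invocation rebuilds the data of Lemma 4 and performs at most $\alpha^{-4}$ trials, within the same bound.

Every internal random choice is a sequence of Bernoulli draws with rational parameters. Their number has a deterministic bound $W$. Round each parameter down to a multiple of $2^{-b}$ and sample it with $b$ fair coins. The parameters zero and one are unchanged, so no branch of zero mass is entered. The whole run changes by at most $W2^{-b}$ in TV. Choose $b=\lceil\log_2(4W/\delta)\rceil$ in training, and $b=\lceil\log_2(W/\alpha)\rceil$ in generation. All resource bounds then hold on every execution.
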